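\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Sharp universality of deep networks with trained Ostrand-type features}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
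\maketitle

\begin{abstract}
We consider deep networks on a product $X=X_1\times\dots\times X_n$ of compact
metric spaces whose first layer consists of sums
$\psi_1(x_1)+\dots+\psi_n(x_n)$. By Ostrand's theorem, $2M+1$ such features
suffice for universality, where $M=\sum_p\dim X_p$. We ask how many are needed
when the features are trained. For $2k\ge 3M+3$ we obtain an exact formula, of
Borsuk--Ulam type, for the least error attainable with $k$ features. It follows
that training removes the smallest factor from Ostrand's count: if
$d=\min_p\dim X_p\ge1$ and $M>4d$, then $2(M-d)+1$ features and ReLU width
$2(M-d)+2$ suffice for scalar targets, and both numbers are sharp. For fixed
features we show that $M$ can be replaced by $\dim X$ whenever $\dim X>2M/3$,
although this is false for Ostrand's exact representation. The main tool is a
Haefliger--Weber theorem for additive maps, which we prove by a majority vote
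in the style of Kolmogorov.
\end{abstract}

\section{Introduction}

The input of a neural network often consists of several parts, each ranging
over a space of its own. A simple way to process such an input is to encode the
parts separately, add the codes, and pass the sum to a feedforward network. The
dimension of the code then limits what the network can approximate, however
deep it is.

Throughout the paper, $X_1,\dots,X_n$ are nonempty compact metric spaces of
finite covering dimensions $d_1,\dots,d_n$, and
\[
X=\prod_{p=1}^nX_p,\qquad M=\sum_{p=1}^nd_p,\qquad d=\min_pd_p .
\]
All maps are continuous. We write $|\cdot|$ for the maximum norm on $\R^m$ and
$\|\cdot\|$ for the uniform norm.

Ostrand \cite{Ost} constructed $2M+1$ functions
$s_q(x)=\sum_p\psi_{pq}(x_p)$ such that every $g\in C(X)$ can be written as
\begin{equation}\label{eq:ostrand}
g=\sum_{q=1}^{2M+1}u_q\circ s_q,\qquad u_q\in C(\R).
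\end{equation}
Ismailov \cite{Ism} recently studied topological feedforward neural networks
(TFNNs), in which the first layer is drawn from a prescribed family of features
on the input space. Using the functions $s_q$ as features, he showed that deep
TFNNs of width $2M+m+3$ are dense in $C(X;\R^m)$.

\medskip
\noindent
\textbf{From fixed features to trained features.}
In that theorem the features are fixed before the target is known. The
definition of a TFNN in \cite{Ism}, however, lets each network select its own
features, just as it selects its weights. It is therefore natural to admit all
functions that have the same form as Ostrand's.

\begin{definition}[Ostrand-type features]
We denote by $\cA=\cA(X)$ the space of all functions
\[
s(x)=\psi_1(x_1)+\dots+\psi_n(x_n),\qquad \psi_p\in C(X_p).
\]
An element $S=(s_1,\dots,s_k)$ of $\cA^k$ is regarded as a map $X\to\R^k$.
\end{definition}

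\begin{definition}[Deep TFNN with Ostrand-type features]
A \emph{TFNN of width at most $k$} with activation $\sigma$ is a map
\[
H=T_l\circ\sigma\circ T_{l-1}\circ\dots\circ T_1\circ\sigma\circ S,
\]
where $S\in\cA^{k_0}$, the maps $T_j:\R^{k_{j-1}}\to\R^{k_j}$ are affine,
$k_0,\dots,k_{l-1}\le k$, and $\sigma$ is applied to each coordinate.
\end{definition}

Apart from the output bias, this is the definition of \cite{Ism} for the family
$\cA$. Every such network has the form $u\circ S$ with $S\in\cA^k$. Conversely,
$\cA$ is a linear space containing the constants, so the composition of
$S\in\cA^k$ with a classical network is a TFNN of the same width as that
network. The essential quantity is thus the following one.

\begin{definition}[Least error with $k$ features]
For $g\in C(X;\R^m)$, put
\[
E_k(g)=\inf\bigl\{\|g-u\circ S\|:\ S\in\cA^k,\ u\in C(\R^k;\R^m)\bigr\}.
\]
\end{definition}

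\medskip
\noindent
\textbf{Aim of the paper.}
We ask how many Ostrand-type features a deep network needs, and how much is
gained by training them. We prove three results.

\begin{itemize}
\item If $2k\ge3M+3$, then $E_k(g)$ is given exactly by a topological min--max
value, for every product $X$ and every target $g$ (Theorem~\ref{thm:error}).

\item Let $d\ge1$ and $M>4d$; the second condition is automatic for five or
more factors. Then $2(M-d)+1$ features and ReLU width $2(M-d)+2$ suffice for
all scalar targets. Both numbers are sharp for every such list
$d_1,\dots,d_n$ (Corollary~\ref{cor:width} and Theorem~\ref{thm:sharp}).

\item If $\dim X>2M/3$, then $2\dim X+1$ generic fixed features serve all
targets at once, so $M$ can be replaced by $\dim X$ in the width bound of
\cite{Ism} (Corollary~\ref{cor:fixed}). The same replacement in
\eqref{eq:ostrand} is impossible (Proposition~\ref{prop:exact}).
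\end{itemize}

\medskip
\noindent
\textbf{Related literature.}
Ostrand's theorem extends the superposition theorem of Kolmogorov \cite{Kol}.
Sternfeld \cite{St} proved that exact representation on a compactum of
dimension $e\ge2$ requires $2e+1$ inner functions. His result concerns sums of
univariate functions and does not apply to an arbitrary outer map $u$. For
permutation invariant functions of real variables, the dimension of an additive
code was studied by Wagstaff et al.\ \cite{Wag}. For general products we know
of no earlier bound below $2M+1$.

We use two theorems on classical deep narrow networks. Let $K\subset\R^k$ be
compact. Hanin and Sellke \cite{HS} proved that ReLU networks of width $k+m$
are dense in $C(K;\R^m)$. Kidger and Lyons \cite{KL} proved the same for width
$k+m+2$ and any continuous nonaffine activation that is differentiable near
some point, with derivative continuous and nonzero at that point. We call such
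activations \emph{regular}. Lower bounds on width obtained by making the layers
injective are due to Johnson \cite{John}. Further links between width,
embeddings and linking appear in \cite{Hwang,RL,CW}.

The inequality $2k\ge3M+3$ defines the metastable range of Haefliger \cite{Hae}
and Weber \cite{Web}. In this range an $M$-dimensional polyhedron $Y$ embeds in
$\R^k$ if the space of pairs of distinct points of $Y$ admits an equivariant
map to the sphere $\Sph^{k-1}$. Repov\v{s} and A.~Skopenkov \cite{RS} proved a
controlled version, and Melikhov and Shchepin \cite{MS} proved versions for
compacta. These theorems produce maps of no special form, whereas ours must be
sums of functions of the separate factors.

Our proof combines two known ideas. We replace the coordinates of an
equivariant map one at a time, as in the removal of singularities of Gromov and
Eliashberg \cite{GE}, which Sz\H{u}cs \cite{Sz} applied to Haefliger's theorem.
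Each new coordinate is built from rationally independent labels and a majority
argument, as in \cite{Kol,Ost,Kah}. The new ingredient is Lemma~\ref{lem:vote},
which carries out the majority argument on pairs of inputs that have the same
code.

\section{Realization of odd maps by Ostrand-type features}

To approximate $g$ by $u\circ S$, we must keep $S(x)-S(y)$ away from zero on
the pairs that $g$ distinguishes. In this section we show that, in the
metastable range, the only obstruction to doing so is of Borsuk--Ulam type.

\subsection{The difference space}

For $x,y\in X$, put
\[
\pi(x,y)=(\delta_{x_1}-\delta_{y_1},\dots,\delta_{x_n}-\delta_{y_n}),
\qquad \cD=\pi(X\times X),
\]
where $\delta_a$ is the unit mass at $a$. Thus $\pi$ remembers the pair
$(x_p,y_p)$ when $x_p\ne y_p$ and forgets it when $x_p=y_p$.

For a finitely supported signed measure $z_p$ of total mass zero on $X_p$, let
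$\|z_p\|$ be the supremum of $\int\psi\,dz_p$ over all $1$-Lipschitz functions
$\psi$. For a tuple $z=(z_1,\dots,z_n)$, put $\|z\|=\max_p\|z_p\|$. Since
$\|\delta_a-\delta_b\|=\dist(a,b)$, the map $\pi$ is continuous. Hence $\cD$ is
a compact subset of a normed space and $\pi$ is a quotient map. Note that
$\pi(y,x)=-\pi(x,y)$. Every $S\in\cA^k$ defines an odd map
\[
\widehat S:\cD\to\R^k,\qquad \widehat S(\pi(x,y))=S(x)-S(y).
\]

\begin{definition}[Admissible sets and genus]
A compact set $Z\subset\cD\setminus\{0\}$ with $Z=-Z$ is called
\emph{admissible}. Its (Krasnosel'skii) \emph{genus} $\gamma(Z)$ is the least
$k$ for which there is an odd map $Z\to\R^k\setminus\{0\}$.

An admissible set is \emph{separated} if it lies in
$\pi(A\times A')\cup\pi(A'\times A)$, where $A=\prod_pA_p$, $A'=\prod_pA_p'$,
and $A_p,A'_p$ are disjoint compact subsets of $X_p$ for each $p$.
\end{definition}

For $J\subset\{1,\dots,n\}$, write $X_J=\prod_{p\in J}X_p$. The set of
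$z\in\cD$ with $\{p:z_p\neq0\}=J$ is homeomorphic to an open subset of
$X_J\times X_J$. Let $\cW$ be the set of $z\in\cD$ with $z_p=0$ for at least
one $p$. The countable sum theorem of dimension theory \cite{HW} gives
\begin{equation}\label{eq:dim}
\dim\cD\le\dim(X\times X)\le2M,\qquad \dim\cW\le2(M-d).
\end{equation}

\begin{lemma}[General position]\label{lem:gp}
If $Z$ is admissible and $\dim Z<k$, then every odd map $Z\to\R^k$ is a uniform
limit of odd maps without zeros.
\end{lemma}

\begin{proof}
Cover $Z$ by finitely many compact sets $K$ with $K\cap(-K)=\emptyset$. Since
$\dim K<k$, adding an arbitrarily small map $e:K\to\R^k$ removes all zeros on
$K$ \cite[Theorem~VI~1]{HW}. Extend $e$ to $Z$, with the same norm, so that it
vanishes on $-K$, and add $e(z)-e(-z)$ to the given map. Treat the sets $K$ in
turn, each time with a perturbation too small to create zeros on the earlier
ones.
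\end{proof}

\subsection{A voting lemma}

We need Ostrand's covering theorem in the following form.

\begin{theorem}[Ostrand {\cite[Theorem~1]{Ost}}]\label{thm:cover}
Let $Y$ be a compact metric space with $\dim Y\le e$, let $I$ be a finite set,
and let $\tau>0$. There are sets $C_i\subset Y$, $i\in I$, such that every
point of $Y$ lies outside at most $e$ of them, and each $C_i$ is a finite union
of pairwise disjoint compact sets of diameter less than $\tau$.
\end{theorem}

We call these small compact sets the \emph{cells} of $C_i$.

The idea of the next lemma is as follows. Suppose that the summands of a
feature $s$ are constant on cells, with rationally independent values. If
$s(x)=s(y)$ and just one of the $2n$ entries $x_p,y_p$ lies outside the cells,
then that entry alone determines $\pi(x,y)$ up to a small error. It can
therefore vote for the sign that a new feature should have at this pair. In the
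metastable range the correct votes form a majority.

\begin{lemma}[Voting lemma]\label{lem:vote}
Let $Z$ be admissible, and let $P\subset Z$ be compact with
$P\cap(-P)=\emptyset$. Assume that $2r>3M$, or that $Z$ is separated and
$3r>4M$. Let $G_1,\dots,G_r:Z\to\R$ be odd, let $0\le j\le r$, and suppose that
$G_q=\widehat{s_q}$ with $s_q\in\cA$ for $q\le j$. Then for every $\mu>0$ there
are odd functions $G_1',\dots,G_r':Z\to\R$ and a feature $h\in\cA$ such that:
\begin{itemize}
\item[\textnormal{(i)}] $\|G'_q-G_q\|\le2\mu$ for all $q$;
\item[\textnormal{(ii)}] for $q\le j$ we have $G'_q=\widehat{s'_q}$, where
$s'_q\in\cA$ and $\|s'_q-s_q\|\le\mu$;
\item[\textnormal{(iii)}] $\|h\|\le M$, and $\widehat h(z)\ge1$ whenever
$z\in P$ and $G'_1(z)=\dots=G'_r(z)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $Z\ne\emptyset$. Choose $\beta>0$ such that $\|z\|>\beta$ on
$Z$, $\dist(P,-P)>\beta$, and $|G_q(z)-G_q(z')|<\mu$ for all $q$ whenever
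$\|z-z'\|\le\beta$.

\smallskip
\noindent
\emph{Step 1: neighborhoods and cells.}
Given $z\in Z$, choose $0<\kappa\le\beta/8$ such that $4\kappa<\|z_p\|$
whenever $z_p\ne0$. For each $p$ define a finite set
$\Lambda_p\subset X_p\times X_p$. If $z_p=\delta_a-\delta_b\neq0$, it consists
of the pair $(a,b)$. If $z_p=0$, it consists of finitely many pairs $(a,a)$
such that the open balls $B(a,\kappa)$ cover $X_p$. Suppose that for every
$(a,b)\in\Lambda_p$ we choose open sets $U$ and $V$ with
\[
B(a,\kappa)\subset U\subset B(a,2\kappa),\qquad
B(b,\kappa)\subset V\subset B(b,2\kappa).
\]
We call $U$ a \emph{left window} and $V$ a \emph{right window}. They may differ
even when $a=b$. Put
\[
\widetilde O=\prod_{p=1}^n\ \bigcup_{(a,b)\in\Lambda_p}U\times V
\ \subset X\times X,\qquad O=\pi(\widetilde O).
\]
The $p$th union and its closure either both contain the diagonal of
$X_p\times X_p$ or both miss it. Hence $\widetilde O$ and its closure are
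unions of fibers of $\pi$. It follows that $O$ is an open neighborhood of $z$
in $\cD$ and that $\pi^{-1}(\partial O)=\partial\widetilde O$. In particular,
\begin{equation}\label{eq:boundary}
\pi(x,y)\in\partial O
\quad\Longrightarrow\quad
x_p\in\partial U\ \text{ or }\ y_p\in\partial V
\end{equation}
for some $p$ and some left window $U$ or right window $V$ in $X_p$. The closure
$\overline O$ lies within distance $4\kappa\le\beta/2$ of $z$. Therefore
$O\cap(-O)=\emptyset$, and $\overline O$ meets at most one of $P$ and $-P$.

Fix $z^1,\dots,z^R\in Z$ whose neighborhoods, formed with the smallest allowed
windows, cover $Z$. In Step~3 we shall make a separate choice of all their
windows for each $q>j$. Let $I_p$ consist of the indices $1,\dots,j$ and of one
further index for each window to be chosen in $X_p$. Thus each index in $I_p$
\emph{belongs to} exactly one $q\in\{1,\dots,r\}$.

Write $s_q(x)=\sum_p\psi_{pq}(x_p)$ for $q\le j$. Take $\tau>0$ smaller than
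the numbers $\kappa$ attached to $z^1,\dots,z^R$, and so small that each
$\psi_{pq}$ oscillates by less than $\mu/n$ on sets of diameter less than
$\tau$. In the separated case, require also that $\tau<\dist(A_p,A_p')$ for all
$p$. Theorem~\ref{thm:cover} gives sets $C_{p,i}\subset X_p$, $i\in I_p$. We
shall construct functions $h_{p,i}:X_p\to[-1,1]$ that vanish on $C_{p,i}$, and
put
\[
h(x)=\sum_{p=1}^n\sum_{i\in I_p}h_{p,i}(x_p).
\]
At most $d_p$ terms of the inner sum are nonzero, so $\|h\|\le M$.

\smallskip
\noindent
\emph{Step 2: the coordinates $q\le j$.}
Fix $q\le j$. Give each cell of $C_{1,q},\dots,C_{n,q}$ a real label that
differs from the corresponding $\psi_{pq}$ by less than $\mu/n$ on that cell.
Choose all these labels linearly independent over $\mathbb{Q}$. By the Tietze
theorem there are functions $\psi'_{pq}$ that equal the labels on the cells and
satisfy $\|\psi'_{pq}-\psi_{pq}\|\le\mu/n$. Put
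$s'_q(x)=\sum_p\psi'_{pq}(x_p)$ and $G'_q=\widehat{s'_q}$. Then (i) and (ii)
hold for this $q$.

Call $(x,y)$ a \emph{collision} if $\pi(x,y)\in Z$ and $s'_q(x)=s'_q(y)$. Call
an entry $x_p$ or $y_p$ \emph{free} if it lies outside $C_{p,q}$, and write
$\ell(\cdot)$ for the label of an entry that is not free. Every collision has a
free entry. Indeed, otherwise independence of the labels would put $x_p$ and
$y_p$ in the same cell for each $p$, and then $\|\pi(x,y)\|<\tau<\beta$.

Let $\Sigma_p^{\pm}$ be the set of entries $x_p$ of those collisions $(x,y)$
for which $\pi(x,y)\in\pm P$ and none of the other $2n-1$ entries is free.
These two sets are compact and disjoint from $C_{p,q}$. We claim that they are
disjoint from each other. Suppose that two such collisions $(x,y)$ and
$(x',y')$ have $x_p=x'_p$. Subtract their equations and use independence. This
gives $\ell(y_p)=\ell(y'_p)$ and
\[
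\ell(x_i)+\ell(y'_i)=\ell(x'_i)+\ell(y_i),\qquad i\ne p.
\]
So for each $i\neq p$, either $x_i,x_i'$ share a cell and $y_i,y'_i$ share a
cell, or $x_i,y_i$ share a cell and $x'_i,y'_i$ share a cell. Consequently
$\|\pi(x,y)-\pi(x',y')\|<2\tau<\beta$. Since $\dist(P,-P)>\beta$, the claim
follows.

Choose $h_{p,q}$ equal to $\pm1$ on $\Sigma_p^\pm$ and to $0$ on $C_{p,q}$.
Consider a collision with $\pi(x,y)\in P$ and exactly one free entry. If this
entry is $x_p$, then $h_{p,q}(x_p)=1$. If it is $y_p$, then the collision
$(y,x)$ shows that $y_p\in\Sigma_p^-$, so $-h_{p,q}(y_p)=1$.

\smallskip
\noindent
\emph{Step 3: the coordinates $q>j$.}
Fix $q>j$. We choose each window so that its boundary misses $C_{p,i}$, where
$i$ is its index. To do this, take the closed ball of radius $\kappa$ about its
center, add the cells of $C_{p,i}$ that meet this ball, and pass to a
sufficiently small open neighborhood. We obtain neighborhoods $O_1,\dots,O_R$
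of $z^1,\dots,z^R$ that cover $Z$.

Let $\epsilon_\nu=1$ if $\overline{O_\nu}$ meets $P$, and let $\epsilon_\nu=-1$
otherwise. For a window of $O_\nu$ with index $i$, choose $h_{p,i}$ equal to
$0$ on $C_{p,i}$ and constant on the boundary of the window. The constant is
$\epsilon_\nu$ for a left window and $-\epsilon_\nu$ for a right window. Put
\[
F_q=Z\cap\bigcup_{\nu=1}^R\bigl(\partial O_\nu\cup(-\partial O_\nu)\bigr).
\]
We claim that if $\pi(x,y)\in P\cap F_q$, then $h_{p,i}(x_p)=1$ or
$-h_{p,i}(y_p)=1$ for some $p$ and some index $i$ belonging to $q$. If
$\pi(x,y)\in\partial O_\nu$, then $\epsilon_\nu=1$, and the claim follows from
\eqref{eq:boundary}. If $\pi(y,x)\in\partial O_\nu$, then $\overline{O_\nu}$
meets $-P$, so $\epsilon_\nu=-1$, and we apply \eqref{eq:boundary} to $(y,x)$.

Next we move the zeros of $G_q$ into $F_q$. For $z\in Z\setminus F_q$, let
$\nu$ be the first index with $z\in O_\nu\cup(-O_\nu)$. Put
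$\theta(z)=\pm\sgn G_q(z^\nu)$ according as $z\in\pm O_\nu$, where $\sgn0=1$.
The function $\theta$ is odd and locally constant on $Z\setminus F_q$. By the
choice of $\beta$, it equals $\sgn G_q$ wherever $|G_q|\ge\mu$. Define
\[
G'_q(z)=\sgn G_q(z)\,\max\{|G_q(z)|-\mu,\,0\}
+\theta(z)\min\{\mu,\,\dist(z,F_q)\},
\]
where the second summand is $0$ on $F_q$ and $\dist(z,\emptyset)=\infty$. This
function is continuous and odd, and it satisfies (i). Its two summands never
have opposite signs, so all its zeros lie in $F_q$.

\smallskip
\noindent
\emph{Step 4: counting the votes.}
Let $z=\pi(x,y)\in P$ be a common zero of $G'_1,\dots,G'_r$. The number
$\widehat h(z)$ is the sum of all the terms $h_{p,i}(x_p)$ and $-h_{p,i}(y_p)$.
Call a term \emph{active} if its argument lies outside $C_{p,i}$. The other
terms vanish, and the number $t$ of active terms is at most $2M$.

Let $a$ be the number of coordinates $q$ to which some term equal to $1$
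belongs. By Step~3, each of the other $r-a$ coordinates satisfies $q\le j$. By
Step~2, at least two active terms belong to it. Hence $t\ge a+2(r-a)$, that is,
$a\ge2r-t$. Every term is at least $-1$, so
\[
\widehat h(z)\ge a-(t-a)\ge4r-3t\ge4r-6M.
\]
This proves (iii) when $2r>3M$.

\smallskip
\noindent
\emph{Step 5: the separated case.}
Here we choose the functions $h_{p,q}$ of Step~2 more carefully. Fix $q\le j$
and put $\Sigma_p=\Sigma_p^+\cup\Sigma_p^-$. Let $\chi$ be the
$\mathbb{Q}$-linear functional on the span of the labels that equals $1$ on the
labels of cells meeting one of the sets $A_p$, and $-1$ on the other labels.
Every collision lies in $A\times A'$ or in $A'\times A$. For $v\in A_p$ we have
\[
\chi(\psi'_{pq}(v))=
\begin{cases}
1,& v\in C_{p,q},\\
1-2n,& v\in\Sigma_p,
\end{cases}
\]
because in the second case
$\psi'_{pq}(v)=\sum_i\ell(y_i)-\sum_{i\ne p}\ell(x_i)$ with
$(x,y)\in A\times A'$. For $v\in A_p'$ the signs are reversed.

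Suppose that all entries of a collision lie in the sets $C_{p,q}\cup\Sigma_p$,
and that exactly $e$ of them lie in the sets $\Sigma_p$. Applying $\chi$ to
$s'_q(x)-s'_q(y)=0$ gives $2n(1-e)=0$. Thus $e\ge2$ is impossible. By
compactness it remains impossible when each $\Sigma_p$ is replaced by a
sufficiently small closed neighborhood disjoint from $C_{p,q}$. Choose
$h_{p,q}$ so that it vanishes outside this neighborhood. Then every collision
with at least two free entries has a free entry at which the corresponding
$h_{p,q}$ vanishes.

In Step~4, each of the $r-a$ remaining coordinates now has an active term equal
to $0$. Therefore
\[
\widehat h(z)\ge a-(t-r)\ge3r-2t\ge3r-4M\ge1.
\]
This completes the proof.
\end{proof}

\subsection{The realization theorem}

\begin{theorem}[Haefliger--Weber theorem for additive maps]\label{thm:real}
Let $Z$ be admissible. Assume that $2k\ge3M+3$, or that $Z$ is separated and
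$3k\ge4M+4$. Let $G:Z\to\R^k\setminus\{0\}$ be odd, and let $S\in\cA^k$ and
$\eta>0$ satisfy $|G-\widehat S|<\eta$ on $Z$. Then there is $S'\in\cA^k$ such
that
\[
\|S'-S\|<(M+1)\eta
\qquad\text{and}\qquad
\widehat{S'}\ne0\ \text{ on }Z.
\]
In particular, $\gamma(Z)\le k$ if and only if $\widehat{S'}$ has no zeros on
$Z$ for some $S'\in\cA^k$.
\end{theorem}

\begin{proof}
We may assume that $Z\neq\emptyset$. We show by induction on $j=0,\dots,k$ that
there is an odd map $(G_1,\dots,G_k):Z\to\R^k\setminus\{0\}$ such that
\[
G_q=\widehat{s_q'}\ \text{ with }\ \|s'_q-s_q\|<(M+1)\eta\quad(q\le j),
\qquad
|G_q-\widehat{s_q}|<\eta\ \text{ on }Z\quad(q>j).
\]
For $j=0$ this is the hypothesis, and for $j=k$ it is the conclusion.

Given such a map for some $j<k$, put
\[
c=\min_{z\in Z}\max_q|G_q(z)|>0,\qquad P=\{z\in Z:G_{j+1}(z)\ge c\}.
\]
Apply Lemma~\ref{lem:vote} to the $r=k-1$ functions $G_q$ with $q\ne j+1$. Take
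$\mu<c/2$ so small that the perturbed functions still satisfy the strict
inequalities above. By (i), every common zero of the perturbed functions lies
in $P\cup(-P)$.

Put $s'_{j+1}=s_{j+1}+\eta h$. Then $\|s'_{j+1}-s_{j+1}\|\le M\eta$. At a
common zero $z\in P$ we have
\[
\widehat{s'_{j+1}}(z)>(c-\eta)+\eta>0,
\]
and by oddness $\widehat{s'_{j+1}}$ is negative at the common zeros in $-P$.
Hence $\widehat{s'_{j+1}}$ and the perturbed functions form the required map
for $j+1$.

For the last assertion, take $S=0$ and $\eta>\|G\|$. The converse holds because
$\widehat{S'}$ is odd.
\end{proof}

\begin{remark}
Let $n=1$, let $X$ be a simplicial complex, and let $Z$ come from the pairs of
points in disjoint simplices. Then Theorem~\ref{thm:real} is Weber's criterion
\cite{Web} for the existence of an almost embedding. The condition $2k\ge3M+3$
cannot be weakened to $2k\ge3M+2$. The criterion fails for $M=2$, $k=4$
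\cite{AMSW}, and, unless $\mathrm{P}=\mathrm{NP}$, whenever $2k=3M+2\ge8$
\cite{ST}. The wider range for separated sets is analogous to the range found
by Habegger and Kaiser \cite{HK} for link maps.
\end{remark}

\section{Universality with trained features}

We now return to approximation. We first compute $E_k(g)$, and then estimate
the genus that appears in the answer.

\subsection{An exact formula for the error}

For $g\in C(X;\R^m)$ and $t>0$, consider the admissible set
\[
Z_t(g)=\{\pi(x,y):|g(x)-g(y)|\ge t\}.
\]

\begin{theorem}[Error formula]\label{thm:error}
If $2k\ge3M+3$, then for every $m\ge1$ and every $g\in C(X;\R^m)$,
\[
E_k(g)=\tfrac12\sup\{t>0:\gamma(Z_t(g))>k\},
\]
where the supremum of the empty set is $0$.
\end{theorem}

\begin{proof}
Suppose that $\gamma(Z_t(g))>k$. For every $S\in\cA^k$, the odd map
$\widehat S$ has a zero in $Z_t(g)$. So there are $x,y$ with $S(x)=S(y)$ and
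$|g(x)-g(y)|\ge t$. Hence $\|g-u\circ S\|\ge t/2$ for every $u$, and
$E_k(g)\ge t/2$.

Suppose that $\gamma(Z_t(g))\le k$. Theorem~\ref{thm:real} gives $S\in\cA^k$
such that $S(x)=S(y)$ implies $|g(x)-g(y)|<t$. By compactness, $S(X)$ is
covered by finitely many open sets $U$ such that every component of $g$
oscillates by less than $t$ on $S^{-1}(U)$. Choose $c_U\in\R^m$ with
$|g-c_U|\le t/2$ on $S^{-1}(U)$. Let $(\varphi_U)$ be a subordinate partition
of unity on $S(X)$, and extend $u=\sum_U\varphi_Uc_U$ to $\R^k$. Then
$\|g-u\circ S\|\le t/2$, so $E_k(g)\le t/2$.
\end{proof}

\begin{remark}[Angles]\label{rem:torus}
Let every $X_p$ be the circle $\R/2\pi\mathbb{Z}$. The $n$ functions
$\sin(x_p-y_p)$ are well defined and odd on $\cD$. Their common zero set, with
the origin removed, splits into disjoint compact pieces according to
$J=\{p:z_p\ne0\}$. On each piece the odd map $e^{ix_p}-e^{iy_p}$, where
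$p=\min J$, has no zeros. Extend the resulting map to $\cD$ and take its odd
part. This shows that every admissible set has genus at most $n+2$. Hence
$\lceil(3n+3)/2\rceil$ trained features suffice for all targets, with any
number of outputs. The usual encoding by sines and cosines uses $2n$.
\end{remark}

\subsection{Removing the smallest factor}

The functions $g(x)-g(y)$ are well defined on $\cD\setminus\cW$, so a large
genus of $Z_t(g)$ can only come from $\cW$. To make this precise we need an
extension property of $\cW$. It is a form of the classical stable splitting of
a product.

\begin{lemma}\label{lem:extend}
If $e\ge M+1$, then every map $\cW\to\Sph^e$ extends to $\cD$.
\end{lemma}

\begin{proof}
We use the cohomotopy groups of Borsuk and Spanier \cite{Sp}. For a compact
metric space $Y$ with $\dim Y\le2e-2$, the homotopy classes of maps
$Y\to\Sph^e$ form an abelian group whose zero is the class of a constant map.
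Maps between such spaces induce homomorphisms. By \eqref{eq:dim} this applies
to all closed subsets of $\cD$. By the homotopy extension theorem
\cite[Theorem~VI~5]{HW}, it suffices to show that every class on $\cW$ is the
restriction of a class on $\cD$.

Let $V_p$ be the set of $z\in\cD$ with $z_i=0$ for some $i\le p$. Thus
$V_0=\emptyset$ and $V_n=\cW$. We show, by downward induction on $p$, that
every class on $\cW$ that vanishes on $V_p$ is a restriction. This is clear for
$p=n$. Assume it for $p$, and let $\alpha$ vanish on $V_{p-1}$. Represent
$\alpha$ by a map $f$ that is constant on $V_{p-1}$. Let $\rho:\cD\to\cW$
replace $z_p$ by $0$. Since $\rho(V_{p-1})\subset V_{p-1}$, the map
$f\circ\rho$ agrees with $f$ on $V_p$. So $\alpha-[f\circ\rho|_{\cW}]$ vanishes
on $V_p$ and is a restriction. Hence so is $\alpha$.
\end{proof}

\begin{theorem}[Universality with trained features]\label{thm:trained}
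Let $M>2d$, and let $k\ge2(M-d)+m$ and $2k\ge3M+3$. Then $E_k(g)=0$ for every
$g\in C(X;\R^m)$.
\end{theorem}

\begin{proof}
Put $N=M-d$, so that $2N\ge M+1$. Fix $t>0$ and let $Z=Z_t(g)$. By
Theorem~\ref{thm:error} it is enough to prove that $\gamma(Z)\le2N+m$.

Let $Z_0=Z\cap\cW$. By \eqref{eq:dim} and Lemma~\ref{lem:gp} there is an odd
map $Z_0\to\Sph^{2N}$. It extends to $\cW$ because $\dim\cW\le2N$
\cite[Theorem~VI~4]{HW}. By Lemma~\ref{lem:extend} it extends further to a map
$f:\cD\to\Sph^{2N}$, which need not be odd. Put
\[
Z^+=\{\pi(x,y):g_1(x)-g_1(y)\ge t\}.
\]
A point of $\cD\setminus\cW$ determines the pair $(x,y)$, so
$Z^+\cap(-Z^+)\subset Z_0$. Hence the formulas
\[
G(z)=f(z)\quad(z\in Z_0\cup Z^+),\qquad G(z)=-f(-z)\quad(z\in-Z^+)
\]
define an odd map into $\Sph^{2N}$. Extend it to a map $Z\to\R^{2N+1}$ and take
the odd part. Then append the $m-1$ odd functions
\[
z=\pi(x,y)\ \longmapsto\ \dist(z,\cW)\,\bigl(g_i(x)-g_i(y)\bigr),
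\qquad i=2,\dots,m.
\]
At each point of $Z$ outside $Z_0\cup Z^+\cup(-Z^+)$, one of these is nonzero.
We have obtained an odd map $Z\to\R^{2N+m}\setminus\{0\}$.
\end{proof}

\begin{corollary}[Deep narrow TFNNs]\label{cor:width}
Let $M>4d$. Then $E_{2(M-d)+1}(g)=0$ for every $g\in C(X)$. The ReLU TFNNs of
width at most $2(M-d)+2$ are dense in $C(X)$, and so are the TFNNs of width at
most $2(M-d)+4$ with any regular activation.
\end{corollary}

\begin{proof}
For $k=2(M-d)+1$, the inequality $2k\ge3M+3$ is equivalent to $M>4d$. Apply
Theorem~\ref{thm:trained}, and approximate the outer function $u$ on the
compact set $S(X)\subset\R^k$ by \cite{HS} or \cite{KL}.
\end{proof}

\subsection{Sharpness}

Ummel \cite{Um} (for $N=2$) and M.~Skopenkov \cite{Sk} proved that the $N$th
power of the complete graph $K_5$ does not embed in $\R^{2N}$. We need a
version that also detects linking in $\R^{2N+1}$. Its proof combines
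Skopenkov's pairs of triangles that meet at one vertex with the pairs of
disjoint triangles used by Conway and Gordon \cite{CG}.

Let $\Gamma$ be the complete graph on the vertices $0,\dots,5$. Let
$\Gamma^*\subset\Gamma\times\Gamma$ be the union of all products of two
disjoint closed simplices. For $Y=\Gamma^N$, $N\ge1$, identify $Y\times Y$ with
$(\Gamma\times\Gamma)^N$ and put
\[
L=\{(y,y')\in Y\times Y:(y_i,y'_i)\in\Gamma^*\text{ for some }i\}.
\]
All chains and degrees below are taken modulo $2$. We write $[ab]$ for an edge.
For a set $Q$ of three vertices, $[Q]$ is the cycle of three edges on $Q$, and
$Q^c$ is the complementary set. A bar denotes the image of a chain under the
exchange of $y$ and $y'$. Define cycles
\begin{gather*}
\xi=[012]\times[034]+[023]\times[014]+[013]\times[024],\\
\zeta_{i,Q}=\xi^{\,i-1}\times\bigl([Q]\times[Q^c]\bigr)\times\bar\xi^{\,N-i},
\qquad 1\le i\le N,
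\end{gather*}
where the powers are Cartesian. Each $\zeta_{i,Q}$ is a $2N$-cycle in $L$.

\begin{lemma}\label{lem:link}
Let $G:L\to\R^{2N+1}\setminus\{0\}$ satisfy $G(y',y)=-G(y,y')$. Then $G$ has
nonzero degree on at least one of the cycles $\zeta_{i,Q}$.
\end{lemma}

\begin{proof}
Let $\omega$ be the sum of the six squares $[0a]\times[0b]$ with distinct
$a,b\in\{1,2,3\}$. These squares form a disc around $(0,0)$, on which the
exchange acts as the central symmetry. Expanding $\xi$, we see that the terms
$[0a]\times[04]$ cancel and that $\xi+\omega$ is a sum of fifteen squares in
$\Gamma^*$. It contains one square for each unordered pair of disjoint edges on
the vertices $0,\dots,4$. Hence $\xi+\bar\xi$ is the sum over all ordered pairs
of such edges. The same is true of $\sum_{Q\ni5}[Q]\times[Q^c]$, because in
this sum every square involving the vertex $5$ occurs twice. By telescoping,
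\begin{equation}\label{eq:telescope}
\xi^N+\bar\xi^{\,N}=\sum_{i=1}^N\sum_{Q\ni5}\zeta_{i,Q}.
\end{equation}

The chain $c=\xi^N+\omega^N$ lies in $L$, and the left side of
\eqref{eq:telescope} equals $c+\bar c$. The boundary
$\partial c=\partial(\omega^N)$ is a $(2N-1)$-sphere on which the exchange acts
antipodally. After a small equivariant perturbation we may assume that $G$ is
linear on the simplices of a symmetric triangulation of $L$. Choose a line
through the origin that misses the image of the $(2N-1)$-skeleton. Projection
along this line turns $G|_{\partial c}$ into an odd map
$\Sph^{2N-1}\to\R^{2N}\setminus\{0\}$, whose degree is odd by Borsuk's theorem.
So $G(c)$ crosses the line an odd number of times. Since $G(\bar c)=-G(c)$, the
cycle $G(c+\bar c)$ crosses each of its two rays an odd number of times. Thus
$G$ has nonzero degree on $c+\bar c$, and the lemma follows from
\eqref{eq:telescope}.
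\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\ge2$ and $d_1,\dots,d_n\ge1$, and take $X_p=\Gamma^{d_p}$. There is a
function $g\in C(X)$ such that:
\begin{itemize}
\item[\textnormal{(i)}] $E_{2(M-d)}(g)\ge1/2$;
\item[\textnormal{(ii)}] $\|g-H\|\ge1/2$ for every TFNN $H$ of width at most
$2(M-d)+1$ with a continuous monotone activation.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $d=d_1$. Then $X=X_1\times Y$, where $Y=\Gamma^N$ and
$N=M-d$. For a set $Q$ of three vertices, let $\varphi_Q:\Gamma\to[0,1]$ be
linear on edges, equal to $1$ on $Q$ and equal to $0$ on $Q^c$. Choose distinct
points $a_{i,Q}\in X_1$, and choose $g\in C(X)$ with
\[
g(a_{i,Q},y)=\varphi_Q(y_i)\qquad\text{for all }i,\ Q\text{ and }y\in Y.
\]

Suppose that $\|g-u\circ S\|<1/2$ with $S\in\cA^k$, and write
$S(x_1,y)=\Psi(x_1)+S_0(y)$. If $(y,y')\in L$, then
$\varphi_Q(y_i)-\varphi_Q(y'_i)=1$ for some $i$ and $Q$. Hence
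$S(a_{i,Q},y)\ne S(a_{i,Q},y')$, and therefore
\begin{equation}\label{eq:S0}
S_0(y)\ne S_0(y')\qquad\text{for all }(y,y')\in L.
\end{equation}

(i) If $k=2N$, then $S_0(y)-S_0(y')$ maps $L$ into
$\R^{2N}\setminus\{0\}\subset\R^{2N+1}\setminus\{0\}$. This map has degree zero
on every $2N$-cycle, contrary to Lemma~\ref{lem:link}.

(ii) Let $k=2N+1$, and suppose that $\|g-H\|<1/2$. As in \cite{John}, pad all
hidden layers to width $k$, perturb the square weight matrices so that they are
invertible, and add a small linear function to $\sigma$ so that it is strictly
monotone. We may thus assume that $H=T\circ\Theta\circ S$, where $S\in\cA^k$,
the map $\Theta:\R^k\to\R^k$ is injective, and $T:\R^k\to\R$ is affine. By
\eqref{eq:S0}, the maps
\[
G_v(y,y')=\Theta\bigl(v+S_0(y)\bigr)-\Theta\bigl(v+S_0(y')\bigr),
\qquad v\in\R^k,
\]
send $L$ into $\R^k\setminus\{0\}$, and they are all homotopic to $G_0$ there.
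On the support of $\zeta_{i,Q}$ we have $H(a_{i,Q},y)>H(a_{i,Q},y')$. So for
$v=\Psi(a_{i,Q})$, the map $G_v$ sends this support into an open half-space.
Hence $G_0$ has degree zero on every $\zeta_{i,Q}$, which again contradicts
Lemma~\ref{lem:link}.
\end{proof}

\begin{remark}
The space $X=\Gamma^M$ does not embed in $\R^{2M}$ \cite{Sk}. On this space a
fixed family of features that serves all targets must therefore have at least
$2M+1$ members, whatever their form. Thus, for $M>4d$, training saves exactly
$2d$ Ostrand-type features.
\end{remark}

\section{Universality with fixed features}

The dimension of a product can be smaller than the sum of the dimensions of its
factors. We now ask which of the two numbers governs fixed Ostrand-type
features. The answers for deep networks and for exact superpositions are
different.

\subsection{Generic features}

The space $\cA$ is closed in $C(X)$, so the Baire category theorem applies to
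$\cA^k$.

\begin{theorem}[Generic Ostrand-type embeddings]\label{thm:generic}
If $k>\dim(X\times X)$ and $3k\ge4M+4$, then the injective maps form a dense
$G_\delta$ subset of $\cA^k$.
\end{theorem}

\begin{proof}
Write $S(x)=\sum_p\Psi_p(x_p)$. Fix a countable base in each $X_p$. Choose a
nonempty set $J\subset\{1,\dots,n\}$ and, for each $p\in J$, two disjoint sets
$A_p,A'_p$ that are closures of members of the base. There are countably many
such choices. The map $S$ is injective if and only if, for each choice,
\begin{equation}\label{eq:generic}
\sum_{p\in J}\bigl(\Psi_p(x_p)-\Psi_p(y_p)\bigr)\ne0
\qquad\text{whenever }x_p\in A_p,\ y_p\in A'_p\ \ (p\in J).
\end{equation}
Condition \eqref{eq:generic} is open. To see that it is dense, work on the
product $X_J$. There it says that the odd map defined by $\sum_{p\in J}\Psi_p$
has no zeros on a separated set $Z$, and $\dim Z\le\dim(X\times X)<k$. By
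Lemma~\ref{lem:gp}, for every $\eta>0$ this odd map is within $\eta$ of one
without zeros on $Z$. By Theorem~\ref{thm:real}, we can achieve
\eqref{eq:generic} by changing $S$ by less than $(M+1)\eta$. The Baire theorem
completes the proof.
\end{proof}

\begin{corollary}[Width in terms of $\dim X$]\label{cor:fixed}
Let $\dim X>2M/3$ and $k=2\dim X+1$. For a generic $S\in\cA^k$, every
$g\in C(X;\R^m)$ has the form $u\circ S$. For every regular activation, the
networks $\Phi\circ S$, where $\Phi$ is a classical network of width at most
$2\dim X+m+3$, are dense in $C(X;\R^m)$.
\end{corollary}

\begin{proof}
We have $k>\dim(X\times X)$ and $3k\ge4M+5$, so a generic $S$ is an embedding.
Extend $g\circ S^{-1}$ from $S(X)$ to $\R^k$, and apply \cite{KL}.
\end{proof}

In the terminology of \cite{Ism}, the family $\cA$ then has the
finite-dimensional composition property of order $2\dim X+1$.

\subsection{Comparison with exact superpositions}

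\begin{proposition}\label{prop:exact}
Let $d_p\ge2$ for all $p$, and let $s_1,\dots,s_k\in\cA$. If every $g\in C(X)$
has the form $\sum_qu_q\circ s_q$ with $u_q\in C(\R)$, then $k\ge2M+1$.
\end{proposition}

\begin{proof}
A bounded operator between Banach spaces is onto if and only if its adjoint is
bounded below. Hence functions $f_1,\dots,f_k$ on a compact space $Y$ fail to
represent all of $C(Y)$ in this way if and only if, for each $\varepsilon>0$,
some signed measure of total variation $1$ on $Y$ has images of total variation
less than $\varepsilon$ under all the $f_q$.

Suppose that $k\le2M$, and write $s_q(x)=\sum_p\psi_{pq}(x_p)$. Split
$\{1,\dots,k\}$ into sets $Q_1,\dots,Q_n$ such that $Q_p$ has at most $2d_p$
elements. By Sternfeld's theorem \cite{St}, stated in the introduction, the
functions $\psi_{pq}$, $q\in Q_p$, do not represent all of $C(X_p)$. Given
$\varepsilon>0$, take a corresponding measure $\mu_p$ on $X_p$. The product
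$\mu_1\otimes\dots\otimes\mu_n$ has total variation $1$. Its image under $s_q$
is the convolution of the images of the $\mu_p$ under the $\psi_{pq}$. All of
these have total variation at most $1$, and one of them has total variation
less than $\varepsilon$. So $s_1,\dots,s_k$ do not represent all of $C(X)$.
\end{proof}

\begin{remark}
Pontryagin \cite{Pon} constructed two-dimensional compacta $\Pi_2$ and $\Pi_3$
with $\dim(\Pi_2\times\Pi_3)=3$. Let $X$ be the product of $j$ copies of each.
An exact representation \eqref{eq:ostrand} on $X$ needs $8j+1$ Ostrand-type
features. By Theorem~\ref{thm:generic}, $6j+1$ fixed features of the same type
suffice for deep networks.
\end{remark}

\begin{remark}
For $n=1$ and $k=2M\ge4$, Theorem~\ref{thm:generic} recovers a theorem of
Dranishnikov, Repov\v{s} and \v{S}\v{c}epin \cite{DRS} and Spie\.{z}
\cite{Spz}: if $\dim(X\times X)<2\dim X$, then embeddings are dense among the
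maps $X\to\R^{2\dim X}$.
\end{remark}

\section{Discussion and Outlook}

In the metastable range, the expressive power of trained Ostrand-type features
is determined by the genus of subsets of the difference space. For scalar
targets and $M>4d\ge4$, this gives the exact worst-case number of features,
$2(M-d)+1$, and the exact worst-case ReLU width, $2(M-d)+2$. The saving is the
cost of one factor. No more can be saved, because two inputs that agree in one
factor and receive the same code keep receiving the same code when that factor
varies.

Some cases are not settled here. If $d\ge1$ and $M\le4d$, there are at most
four factors. For $2d<M\le4d$ our results only place the worst-case number of
features between $2(M-d)+1$ and $\lceil(3M+3)/2\rceil$. We do not know whether
the bound of Remark~\ref{rem:torus} for $n$ angles is asymptotically optimal,
or whether Theorem~\ref{thm:generic} holds without the condition $3k\ge4M+4$.
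Finally, the features constructed above oscillate at very small scales, and the
proofs give no useful bounds on their Lipschitz constants or on the depth. It
would be interesting to know how much of the saving survives under such
constraints.

\end{document}
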